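\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\match}{\mathit{match}}
\newcommand{\init}{\mathit{init}}
\newcommand{\post}{\mathit{post}}
\newcommand{\SPR}{\mathit{SPR}}
\newcommand{\MSPR}{\mathit{MSPR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\title{Controllability Sets Are Supervisors:\\
A Short Proof for Similarity Control with Required Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhu, van Glabbeek, Zhang and Li proved that the similarity control problem with required events is solvable exactly when a $\Sigma_{ucr}$-controllability set exists, and that every solvable instance has a maximally permissive supervisor, which they construct. This paper gives shorter proofs of both results in the original setting, where all events are observed and automata may be nondeterministic and infinite. The key point is that a controllability set, with its matching predicate as the transition relation, is already a supervisor that solves the problem.
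\end{abstract}

\section{Introduction}

A discrete event system changes its state when an event occurs. In the control theory of Ramadge and Wonham \cite{RW}, such a system, the \emph{plant}, runs together with a \emph{supervisor}, which may disable controllable events in order to meet a \emph{specification}.

For nondeterministic automata, meeting a specification is usually expressed by a behavioral relation. Bisimilarity is used in \cite{Takai19,ZKJ}, and the simulation preorder in \cite{KT,Takai21,More}. Simulation only bounds what the supervised plant may do. Wang et al.\ \cite{Source} therefore designate some events as \emph{required} and use covariant-contravariant simulation \cite{FFP}, under which the specification's transitions on those events must be offered as well. Their Theorem~1 characterizes solvability by the existence of a $\Sigma_{ucr}$-controllability set, which is a family $E$ of relations between plant states and specification states. Their Theorem~2 obtains a maximally permissive supervisor from the greatest such family. I know of no other proofs of these theorems.

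Most of the work in \cite{Source} concerns an automaton $\A(E)$ whose transitions satisfy a matching predicate and two side conditions. One side condition allows only successor pairs in the target state. To meet it, $E$ is closed under subsets and shown to satisfy strengthened axioms \cite[Lemma~1]{Source}. The other removes transitions that the plant cannot join. Admissibility is then derived from an inductive description of the reachable states \cite[Lemmas~2 and~3]{Source}. Maximal permissiveness uses this description again, in a simulation built by choosing a matching specification state for each plant transition \cite[Lemma~8]{Source}.

Neither side condition is needed. Once both are dropped, the three axioms of a controllability set say that the supervisor has an initial state, that it enables every uncontrollable event, and that it supplies the required transitions. This paper makes the following contributions.

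(1) The solvability criterion is proved with $E$ itself as the supervisor. The proof uses no closure under subsets, no strengthened axioms and no induction on event sequences. It also shows that a solution with at most $n$ states exists exactly when a controllability set with at most $n$ members does.

(2) For a solvable instance, every solution maps into the greatest controllability set by a function preserving initial states and transitions. Maximal permissiveness follows at once, without a fixpoint theorem or choice functions.

(3) One further lemma carries these results over to the particular supervisor $\A(E)$. Thus both theorems of \cite{Source} are proved as stated there, and none of that paper's lemmas is assumed.

Several ingredients come from earlier work. The necessity argument (Lemma~\ref{lem:nec}) is that of \cite[Lemma~4]{Source}, shortened by sharing one observation with the sufficiency argument. The intersection used in Lemma~\ref{lem:A} appears in \cite[Lemma~1]{Source}. Sets of state pairs serve as supervisor states in the small model theorem of Zhou, Kumar and Jiang \cite{ZKJ}, and membership in such a set serves as the simulation in \cite{Takai21,More,Source}. The closest viewpoint is that of process equations and quotients, due to Larsen and Xinxin \cite{LX} and Bene\v{s} et al.\ \cite{BDFKL}. The quotient in \cite{BDFKL} likewise leaves an event unconstrained when the fixed component cannot perform it, and Observation~\ref{obs} is an elementary form of the principle behind it. What is new here is the use of this viewpoint to shorten the proofs of \cite{Source}.

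Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} proves the solvability criterion, and Section~\ref{sec:max} treats maximal permissiveness. Section~\ref{sec:rel} specializes the argument to similarity and bisimilarity control, and Section~\ref{sec:con} sums up.

\section{Preliminaries}\label{sec:pre}

The setting is that of \cite{Source}. Fix a finite event set $\Sigma$ with subsets $\Sigma_{uc}$ of \emph{uncontrollable} events and $\Sigma_r$ of \emph{required} events, which may overlap. An \emph{automaton} $(X,\Sigma,\longrightarrow,X_0)$ has a possibly infinite state set $X$, transitions ${\longrightarrow}\subseteq X\times\Sigma\times X$, and a nonempty set $X_0\subseteq X$ of initial states. The notation $x\tr{\sigma}$ means that $x\tr{\sigma}x'$ for some $x'$. A state is \emph{reachable} if a finite path leads to it from an initial state.

\medskip\noindent\textbf{Convention:} The letters $G$, $S$ and $R$ denote a plant $(X,\Sigma,\longrightarrow,X_0)$, a supervisor $(Y,\Sigma,\longrightarrow,Y_0)$ and a specification $(Z,\Sigma,\longrightarrow,Z_0)$. All three are arbitrary automata.

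\begin{definition}
The \emph{supervised plant} $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$. It has the transition $(y,x)\tr{\sigma}(y',x')$ iff $y\tr{\sigma}y'$ and $x\tr{\sigma}x'$.
\end{definition}

\begin{definition}
The supervisor $S$ is \emph{$\Sigma_{uc}$-admissible} if $x\tr{\sigma}$ implies $(y,x)\tr{\sigma}$ for all $\sigma\in\Sigma_{uc}$ and all reachable states $(y,x)$ of $S\|G$. It is \emph{$\Sigma_{uc}$-compatible} \cite{ZK} if $y\tr{\sigma}$ for all $y\in Y$ and $\sigma\in\Sigma_{uc}$.
\end{definition}

Compatibility clearly implies admissibility.

\begin{definition}
Let $(Q,\Sigma,\longrightarrow,Q_0)$ be an automaton $H$, and consider these conditions on $\Phi\subseteq Q\times Z$.
\begin{description}
\item[\normalfont(initial state)] Each $q\in Q_0$ has some $z\in Z_0$ with $(q,z)\in\Phi$.
\item[\normalfont(forward)] If $(q,z)\in\Phi$ and $q\tr{\sigma}q'$, then $z\tr{\sigma}z'$ and $(q',z')\in\Phi$ for some $z'$.
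\item[\normalfont($\Sigma_r$-backward)] If $(q,z)\in\Phi$, $\sigma\in\Sigma_r$ and $z\tr{\sigma}z'$, then $q\tr{\sigma}q'$ and $(q',z')\in\Phi$ for some $q'$.
\end{description}
The relation $\Phi$ is a \emph{simulation} if it satisfies the first two, and a \emph{cc-simulation} if it satisfies all three. The existence of such a relation is written $H\sqsubseteq R$ and $H\sqsubseteq_{cc}R$ respectively. A \emph{bisimulation} is a simulation whose inverse is a simulation.
\end{definition}

Simulations compose, so $\sqsubseteq$ is transitive.

\section{The Similarity Control Problem with Required Events}\label{sec:main}

This section recalls the problem and the condition of \cite{Source}, and proves that the condition characterizes solvability.

\medskip\noindent\textbf{Problem Formulation.} For given $G$ and $R$, a \emph{solution} is a $\Sigma_{uc}$-admissible supervisor $S$ with $S\|G\sqsubseteq_{cc}R$. Write $\SPR(G,R)$ for the class of solutions.

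\begin{definition}
For $W,W'\subseteq X\times Z$ and $\sigma\in\Sigma$, define
\begin{align*}
\init(W)&\iff \forall x\in X_0\ \exists z\in Z_0\ \ (x,z)\in W,\\
\match(W,\sigma,W')&\iff \forall (x,z)\in W\ \forall x'\
\bigl(x\tr{\sigma}x'\Longrightarrow\exists z'\,(z\tr{\sigma}z'\text{ and }(x',z')\in W')\bigr).
\end{align*}
\end{definition}

\begin{definition}[{\cite[Definition~6]{Source}}]\label{def:E}
A family $E$ of subsets of $X\times Z$ is a \emph{$\Sigma_{ucr}$-controllability set} from $G$ to $R$, briefly a \emph{controllability set}, if the following hold.
\begin{description}
\item[\normalfont(istate)] Some $W\in E$ satisfies $\init(W)$.
\item[\normalfont(a)] If $W\in E$ and $\sigma\in\Sigma_{uc}$, then $\match(W,\sigma,W')$ for some $W'\in E$.
\item[\normalfont(b)] If $(x,z)\in W\in E$, $\sigma\in\Sigma_r$ and $z\tr{\sigma}z'$, then $\match(W,\sigma,W')$, $x\tr{\sigma}x'$ and $(x',z')\in W'$ for some $W'\in E$ and $x'\in X$.
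\end{description}
\end{definition}

Giving a relation $\Phi\subseteq(Y\times X)\times Z$ is the same as giving its \emph{slices}
\[
\theta_y=\{(x,z):((y,x),z)\in\Phi\}\qquad(y\in Y).
\]
Both directions of the theorem come from writing the definition of a cc-simulation in terms of slices.

\begin{observation}\label{obs}
Sets $\theta_y\subseteq X\times Z$ $(y\in Y)$ are the slices of a cc-simulation from $S\|G$ to $R$ iff the following hold.
\begin{description}
\item[\normalfont(C1)] If $y\in Y_0$, then $\init(\theta_y)$.
\item[\normalfont(C2)] If $y\tr{\sigma}y'$, then $\match(\theta_y,\sigma,\theta_{y'})$.
\item[\normalfont(C3)] If $(x,z)\in\theta_y$, $\sigma\in\Sigma_r$ and $z\tr{\sigma}z'$, then $y\tr{\sigma}y'$, $x\tr{\sigma}x'$ and $(x',z')\in\theta_{y'}$ for some $y'$ and $x'$.
\end{description}
\end{observation}

\begin{proof}
Substitute the definition of $S\|G$ into the three conditions on a cc-simulation. Then (initial state) becomes (C1) and ($\Sigma_r$-backward) becomes (C3). Condition (forward) says that whenever $y\tr{\sigma}y'$, $(x,z)\in\theta_y$ and $x\tr{\sigma}x'$, some $z'$ has $z\tr{\sigma}z'$ and $(x',z')\in\theta_{y'}$. This is (C2).
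\end{proof}

Conditions (C1) and (C2) say which initial states and transitions a supervisor may have. The next automaton takes all of them.

\begin{definition}\label{def:M}
For a controllability set $E$, let
\[
\M(E)=\bigl(E,\ \Sigma,\ \longrightarrow,\ \{W\in E:\init(W)\}\bigr),
\qquad W\tr{\sigma}W'\iff\match(W,\sigma,W').
\]
\end{definition}

\begin{lemma}\label{lem:suf}
For every controllability set $E$, the automaton $\M(E)$ is a $\Sigma_{uc}$-compatible solution.
\end{lemma}

\begin{proof}
It has an initial state by (istate). It is $\Sigma_{uc}$-compatible by (a), and hence admissible. Apply Observation~\ref{obs} with $\theta_W=W$: conditions (C1) and (C2) hold by Definition~\ref{def:M}, and (C3) is (b).
\end{proof}

Conversely, every solution maps to a supervisor of this form.

\begin{lemma}\label{lem:nec}
For every solution $S$ there is a controllability set $E=\{\theta_y:y\in Y\}$ whose members satisfy (C1)--(C3).
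\end{lemma}

\begin{proof}
Take a cc-simulation from $S\|G$ to $R$ and restrict it to the reachable states of $S\|G$. These include the initial states and are closed under transitions, so the restriction is a cc-simulation. Its slices $\theta_y$ satisfy (C1)--(C3) by Observation~\ref{obs}.

Now (istate) follows from (C1) and $Y_0\neq\emptyset$, and (b) follows from (C3) and (C2) with $W'=\theta_{y'}$. For (a), let $y\in Y$ and $\sigma\in\Sigma_{uc}$. If $y\tr{\sigma}y'$ for some $y'$, use (C2). Otherwise, admissibility shows that no $(x,z)\in\theta_y$ has $x\tr{\sigma}$, because $(y,x)$ is reachable. Then $\match(\theta_y,\sigma,\theta_y)$ holds vacuously.
\end{proof}

The first sentence of the following theorem is \cite[Theorem~1]{Source}.

\begin{theorem}\label{th:main}
For any automata $G$ and $R$, we have $\SPR(G,R)\neq\emptyset$ iff a $\Sigma_{ucr}$-controllability set from $G$ to $R$ exists. Moreover, for each positive integer $n$, a solution with at most $n$ states exists iff a controllability set with at most $n$ members exists. In both statements the solution can be taken $\Sigma_{uc}$-compatible.
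\end{theorem}

\begin{proof}
Lemma~\ref{lem:suf} gives a compatible solution with state set $E$. Lemma~\ref{lem:nec} gives a controllability set that is an image of $Y$.
\end{proof}

\begin{example}\label{ex}
Let $\Sigma=\{c,u\}$, $\Sigma_{uc}=\{u\}$ and $\Sigma_r=\{c\}$. Let $G$ be the cycle $x_0\tr{c}x_1\tr{u}x_0$, and let $R$ consist of the cycles $z_0\tr{c}z_i\tr{u}z_0$ for $1\le i\le n$, with initial states $x_0$ and $z_0$. The sets
\[
W_0=\{(x_0,z_0)\},\qquad W_1=\{(x_1,z_i):1\le i\le n\}
\]
form a controllability set $E$. Besides $W_0\tr{c}W_1\tr{u}W_0$, the supervisor $\M(E)$ has the transitions $W_0\tr{u}W_j$ and $W_1\tr{c}W_j$ for $j=0,1$, where matching is vacuous. The supervised plant never executes these four transitions. Keeping them lets us see admissibility from the supervisor alone.
\end{example}

\section{Synthesis of Maximally Permissive Supervisors}\label{sec:max}

Following \cite{Source}, a solution $S^*$ is \emph{maximally permissive} if $S\|G\sqsubseteq S^*\|G$ for every solution $S$. The class of these solutions is $\MSPR(G,R)$. This section first finds one of the form $\M(E)$ and then treats the supervisor of \cite{Source}.

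\begin{definition}
Let $E^\uparrow$ be the union of all families that satisfy (a) and (b) of Definition~\ref{def:E}.
\end{definition}

A witness $W'$ in one of these families also lies in their union, so $E^\uparrow$ satisfies (a) and (b). In \cite{Source}, $E^\uparrow_{(G,R)}$ is the greatest fixpoint of the operator that deletes from a family each member lacking a witness in that family for (a) or (b). The fixpoints of this operator are exactly the families satisfying (a) and (b). Hence $E^\uparrow_{(G,R)}=E^\uparrow$.

\begin{proposition}\label{prop:max}
If $\SPR(G,R)\neq\emptyset$, then $E^\uparrow$ is a controllability set and $\M(E^\uparrow)\in\MSPR(G,R)$.
\end{proposition}

\begin{proof}
Let $S$ be any solution. The controllability set $\{\theta_y:y\in Y\}$ of Lemma~\ref{lem:nec} is contained in $E^\uparrow$. So $E^\uparrow$ satisfies (istate), and $\M(E^\uparrow)$ is a solution by Lemma~\ref{lem:suf}. By (C1) and (C2), the map $(y,x)\mapsto(\theta_y,x)$ from $S\|G$ to $\M(E^\uparrow)\|G$ preserves initial states and transitions. Its graph is therefore a simulation.
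\end{proof}

This settles the synthesis problem. Theorem~2 of \cite{Source} names a different supervisor, and the rest of this section serves only to recover that exact statement. For $W\subseteq X\times Z$, put
\begin{align*}
\pi(W)&=\{x:(x,z)\in W\text{ for some }z\},\\
\post_\sigma(W)&=\{(x',z'):x\tr{\sigma}x'\text{ and }z\tr{\sigma}z'\text{ for some }(x,z)\in W\}.
\end{align*}

\begin{definition}[{\cite[Definition~7]{Source}}]\label{def:A}
For a controllability set $E$, the states of $\A(E)$ are the subsets of members of $E$. A state $W$ is initial iff $\init(W)$ and $W\subseteq X_0\times Z_0$. The transitions are given by
\[
W\tr{\sigma}W'\iff\match(W,\sigma,W')\ \text{ and }\ \emptyset\neq W'\subseteq\post_\sigma(W).
\]
\end{definition}

The last condition combines clauses (7-a) and (7-c) of \cite{Source}, which ask that $W'$ meet $\post_\sigma(W)$ and be contained in it.

\begin{lemma}\label{lem:A}
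For every controllability set $E$, we have $\A(E)\in\SPR(G,R)$ and $\M(E)\|G\sqsubseteq\A(E)\|G$.
\end{lemma}

\begin{proof}
If $V\in E$ satisfies $\init(V)$, then $V\cap(X_0\times Z_0)$ is an initial state of $\A(E)$ with projection $X_0$. In particular, $\A(E)$ has an initial state. Transitions can be cut down in the same way.

\smallskip\noindent\textbf{Claim.} Let $V,V'\in E$ satisfy $\match(V,\sigma,V')$, and let $W\subseteq V$, $x\in\pi(W)$ and $x\tr{\sigma}x'$. Then $W'=V'\cap\post_\sigma(W)$ satisfies $x'\in\pi(W')$ and $W\tr{\sigma}W'$ in $\A(E)$.

\smallskip
Indeed, the successor pairs that $\match(V,\sigma,V')$ supplies for pairs in $W$ lie in $\post_\sigma(W)$, so $\match(W,\sigma,W')$. Applying this to $x\tr{\sigma}x'$ gives $x'\in\pi(W')$. Thus $W'\neq\emptyset$, and the claim follows.

(Simulation) The relation
\[
\{((V,x),(W,x)):W\subseteq V\in E,\ x\in\pi(W)\}
\]
satisfies (initial state) by the first sentence of the proof, and (forward) by the claim. Hence $\M(E)\|G\sqsubseteq\A(E)\|G$.

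(cc-simulation) Apply Observation~\ref{obs} to $\A(E)$ with $\theta_W=W$. Conditions (C1) and (C2) hold by Definition~\ref{def:A}. For (C3), let $(x,z)\in W\subseteq V\in E$, $\sigma\in\Sigma_r$ and $z\tr{\sigma}z'$. By (b), there are $x'$ and $V'\in E$ with $x\tr{\sigma}x'$, $(x',z')\in V'$ and $\match(V,\sigma,V')$. The claim gives a $\sigma$-transition from $W$ to $V'\cap\post_\sigma(W)$, and this set contains $(x',z')$.

(Admissibility) Let $(W,x)$ be reachable in $\A(E)\|G$. Following a path to $(W,x)$ with the cc-simulation just obtained relates it to some $z$, so $x\in\pi(W)$. Suppose $x\tr{\sigma}$ with $\sigma\in\Sigma_{uc}$. Take $V\in E$ containing $W$, and take $V'$ from (a). The claim gives $W\tr{\sigma}$, and hence $(W,x)\tr{\sigma}$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{Source}}]\label{th:max}
For any automata $G$ and $R$ with $\SPR(G,R)\neq\emptyset$, we have $\A(E^\uparrow)\in\MSPR(G,R)$.
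\end{theorem}

\begin{proof}
By Proposition~\ref{prop:max} and Lemma~\ref{lem:A}, $\A(E^\uparrow)$ is a solution, and every solution $S$ satisfies
\[
S\|G\ \sqsubseteq\ \M(E^\uparrow)\|G\ \sqsubseteq\ \A(E^\uparrow)\|G.\qedhere
\]
\end{proof}

For a given $E$, the two supervisors can differ greatly in size. In Example~\ref{ex}, $\M(E)$ has two states, while $\A(E)$ has $2^n$ reachable states: $W_0$ and the nonempty subsets of $W_1$.

\section{Relations to Other Control Problems}\label{sec:rel}

Wang et al.\ \cite{Source} also derive criteria for similarity and bisimilarity control. Both follow from Section~\ref{sec:main} alone.

Similarity control is the case $\Sigma_r=\emptyset$, in which (b) is vacuous. A relation $W$ is called a \emph{$\Sigma_{uc}$-simulation} if $\init(W)$ and $\match(W,\sigma,W)$ for all $\sigma\in\Sigma_{uc}$, that is, if $\{W\}$ is a controllability set. By (istate) and (a), the union of the members of any controllability set is such a relation. Theorem~\ref{th:main} thus gives the criterion of Kushi and Takai \cite{KT}: this problem is solvable iff a $\Sigma_{uc}$-simulation exists. A supervisor with one state then suffices.

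Bisimilarity control asks for a $\Sigma_{uc}$-admissible $S$ together with a bisimulation from $S\|G$ to $R$.

\begin{corollary}[{\cite[Corollary~3]{Source}}]
The bisimilarity control problem is solvable iff there is a controllability set $E$, for $\Sigma_r=\Sigma$, such that each $z\in Z_0$ occurs in a pair of some $W\in E$ with $\init(W)$ and $W\subseteq X_0\times Z_0$.
\end{corollary}

\begin{proof}
For $\Sigma_r=\Sigma$, a cc-simulation is a bisimulation iff each $z\in Z_0$ is related to an initial state of the supervised plant.

($\Longleftarrow$) The cc-simulation in the proof of Lemma~\ref{lem:suf} has this property by hypothesis.

($\Longrightarrow$) Carry out the proof of Lemma~\ref{lem:nec} starting from a bisimulation. Each $z\in Z_0$ then occurs in a pair of $\theta_y\cap(X_0\times Z_0)$ for some $y\in Y_0$. Add these intersections to $E$. Each of them satisfies $\init$ by (C1), and satisfies (a) and (b) with the witnesses of $\theta_y$.
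\end{proof}

\section{Conclusion}\label{sec:con}

A $\Sigma_{ucr}$-controllability set is a solution of the similarity control problem with required events, with matching as its transition relation and membership as its cc-simulation. In the other direction, every solution yields a controllability set through the slices of a cc-simulation on its reachable supervised states. These two facts give the solvability criterion and, for solvable instances, a maximally permissive supervisor. The criterion is unchanged from \cite{Source}, and no better bound on the cost of deciding it is claimed. Nonblockingness and partial observation lie outside the theorems considered here.

\end{document}
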